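# On the existence of dynamic route choice equilibria under FIFO: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Zhu and Marcotte that the link delay model, with positive delays and fixed departure times, has a route choice equilibrium when every feasible flow obeys the strong FIFO (first-in-first-out) condition. The proof uses only weak compactness, dominated convergence and Brouwer's theorem. It applies to square-integrable demands and continuous delay functions bounded away from zero, provided that no feasible flow brings a positive mass of vehicles to a node at a single instant. If the delay functions are also strictly increasing, ordinary FIFO guarantees this proviso.

---

In the link delay model of Friesz et al. [4], the time a vehicle spends on a link is a function of the number of vehicles it finds there on entry. Zhu and Marcotte [10, Theorem 4.2] proved that this model has a route choice equilibrium under a strengthened FIFO condition. The difficulty lies in showing that path traversal times depend continuously on the departure rates when these carry the weak topology. Their proof first treats a single link, by inverting the exit time function, following a sequence of flow-dependent breakpoints and propagating $L^2$ estimates between them. A second induction extends the result to the network, and a theorem of Lions on pseudomonotone operators gives the equilibrium.

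Later treatments keep the separation between link and network. Han and Friesz [7] prove continuity for affine delays, again through the inverse exit time functions of one link. The closest work to ours is that of Meunier and Wagner [8]. They represent flows as measures, assume a strict rather than a strong form of FIFO, load the network by induction on time, and apply an equilibrium theorem of Khan. Graf, Harks and Markl [5] treat loading and routing together with the Kakutani–Fan–Glicksberg theorem. The general theorems of [5] and [8] both take the continuity of the link model as a hypothesis, so this must be proved separately before they apply. For the different model of fluid queues, Cominetti, Correa and Larré [3] derive continuity from compactness and uniqueness of the loading.

The proof below has no single-link step. We write each link volume in terms of integrals of departure rates against indicator functions, and prove that it is continuous *jointly* in time and in the departure rates. Joint continuity survives composition along a path, so the indicators converge pointwise outside one level set. FIFO serves only to show that this level set carries no traffic. The argument involves no inverse functions, breakpoints, bounds on exit rates or Lipschitz constants.

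Several ingredients are borrowed. Advancing in time by the smallest link delay is the standard way to load a network [8] [9] [10]. Flows are transported by exit or arrival time maps in [6] and [8], and [6] points out that a positive mass arriving at one instant obstructs the definition of flow rates. Our passage to the limit is an elementary version of the mapping theorem for weak convergence [1]. The final reduction to Brouwer's theorem is Browder's covering argument [2], which we give in full. The contribution is the joint continuity induction of Theorem 3.1, which replaces both the link analysis and the network analysis.

Section 1 states the model. Section 2 constructs the loading and checks that it agrees with that of [10]. Continuity is proved in Section 3 and existence in Section 4. Section 5, which the main proof does not use, deals with ordinary FIFO.

## 1 Formulation of the model

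Let $A$ be a finite set of links and $R$ a finite set of origin-destination pairs. Each $r\in R$ has a finite nonempty set $P_r$ of paths, and $P$ is the disjoint union of these sets. A path is written $p=(a_{p1},\dots,a_{pn_p})$, with $n_p\ge1$. The data are demand rates $Q_r$ and delay functions $D_a$. We assume throughout:

**(A)** *Each $Q_r$ is a nonnegative element of $L^2[0,T]$. Each $D_a:[0,\infty)\to\mathbb R$ is continuous, and there is a constant $\xi>0$ such that $D_a\ge\xi$ for all $a$.*

In [10] the demands are bounded, and the delay functions are positive (a standing assumption of that paper), nondecreasing and differentiable. Hence (A) holds there with $\xi=\min_a D_a(0)$.

The feasible departure rates form the set

$$\Lambda=\Big\{h\in L^2[0,T]^P:\ h\ge0\ \text{ and }\ \sum_{p\in P_r}h_p=Q_r\ \text{ a.e., for all } r\in R\Big\}.$$

A *volume profile* is a Borel function $x=(x_a)_{a\in A}:[0,\infty)\to[0,\infty)^A$. It determines link exit times $\tau_a$ and *passage times* $\theta_{pi}$:

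$$\tau_a(t)=t+D_a(x_a(t)),\qquad \theta_{p0}(s)=s,\qquad \theta_{pi}(s)=\tau_{a_{pi}}(\theta_{p,i-1}(s)).\tag{1}$$

Thus a vehicle that sets out on $p$ at time $s$ leaves its $i$th link at time $\theta_{pi}(s)$. Given $h\in\Lambda$, the number of vehicles on $p$ that have reached this point by time $t$ is

$$N_{pi}(t)=\int_0^T h_p(s)\,\mathbf 1\{\theta_{pi}(s)\le t\}\,ds,\qquad 0\le i\le n_p.\tag{2}$$

We call $x$ a *loading* of $h$ if each link holds the vehicles that have entered it and not yet left:

$$x_a(t)=\sum_{(p,i):\,a_{pi}=a}\big(N_{p,i-1}(t)-N_{pi}(t)\big)\qquad\forall a\in A,\ t\ge0.\tag{3}$$

This is the network system of [10], written with vehicle counts in place of rates (see Proposition 2.2).

## 2 The loading of the network

### 2.1 Concepts and standard results

**Definition 2.1** *A loading of $h$ clears by time $T'$ if, for every $p$, we have $h_p(s)=0$ for almost every $s$ with $\theta_{pn_p}(s)>T'$. It satisfies FIFO (respectively strict FIFO) if it clears by some finite $T'$ and every $\tau_a$ is nondecreasing (respectively strictly increasing) on $[0,T']$. It satisfies strong FIFO with constant $\gamma>0$ if, for such a $T'$,*

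$$\tau_a(t_2)-\tau_a(t_1)\ge\gamma(t_2-t_1)\qquad\forall a\in A,\ 0\le t_1\le t_2\le T'.$$

The queue discipline is thus imposed until the last vehicle arrives, which is the period over which it is used in [10] (see the proof of Theorem 3.3 there).

Apart from elementary integration theory, we use two textbook results.

(i) A closed, bounded, convex subset of a separable Hilbert space is compact and metrizable in the weak topology.

(ii) (Brouwer) A continuous map from a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point.

From now on $\Lambda$ carries the weak topology of $L^2[0,T]^P$. It is nonempty and convex, and by (i) it is compact and metrizable.

### 2.2 Causality and the flow operator

**Lemma 2.1** *Let two volume profiles agree on $[0,c]$, where $c\ge 0$. Then, for all $p$, $i$ and $s$, their passage times $\theta_{pi}(s)$ are either equal or both larger than $c+\xi$.*

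**Proof** We use induction on $i$. For $i=0$ the times are equal. If the times of index $i-1$ are equal and at most $c$, then those of index $i$ are equal by (1). Otherwise both times of index $i-1$ exceed $c$, and the next link adds at least $\xi$ to each. □

**Proposition 2.1** *Every $h\in\Lambda$ has a unique loading $x(\cdot,h)$, and $x(0,h)=0$. Any volume profile that satisfies (3) on an interval $[0,T']$ coincides with $x(\cdot,h)$ there.*

**Proof** Denote the right-hand side of (3) by $\Phi x$. It is nonnegative because $\theta_{p,i-1}\le\theta_{pi}$, Borel because each $N_{pi}$ is monotone, and zero at $t=0$ because $\theta_{pi}(s)\ge s$. By Lemma 2.1,

$$x=y\ \text{ on }[0,c]\quad\Longrightarrow\quad\Phi x=\Phi y\ \text{ on }[0,c+\xi].\tag{4}$$

The iterates $x^0=0$, $x^{n+1}=\Phi x^n$ therefore satisfy $x^{n+1}=x^n$ on $[0,n\xi]$. Their pointwise limit $x$ equals $x^n$ on $[0,n\xi]$, so $\Phi x=x^{n+1}=x$ there, for every $n$. If $y=\Phi y$ on $[0,T']$, then $y(0)=x(0)$, and (4) extends the agreement to $[0,T']$ in finitely many steps. □

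We write $\theta_{pi}(s,h)$ and $N_{pi}(t,h)$ for the passage times and counts of this loading.

### 2.3 Agreement with the rate formulation

In [10] the unknowns are the nonnegative integrable rates $u_{pi}$ and $v_{pi}$ at which the flow of path $p$ enters and leaves its $i$th link. On $[0,T']$ they satisfy $u_{p1}=h_p$ (extended by zero after $T$), $u_{p,i+1}=v_{pi}$, and

$$x_a(t)=\sum_{(p,i):\,a_{pi}=a}\int_0^t(u_{pi}-v_{pi})\,d\sigma,\qquad 
\int_0^t v_{pi}\,d\sigma=\int_0^t u_{pi}(\sigma)\,\mathbf 1\{\tau_{a_{pi}}(\sigma)\le t\}\,d\sigma.\tag{5}$$

The last equation is (13)–(14) of [10], written without $\tau_a^{-1}$.

**Proposition 2.2** *Let $h\in\Lambda$ be bounded. The volumes of any solution of this rate system coincide with $x(\cdot,h)$ on $[0,T']$. Conversely, if $x(\cdot,h)$ satisfies strong FIFO on $[0,T']$, then it arises from a solution of the rate system.*

**Proof** Extend the volumes of a solution by zero after $T'$. The last equation of (5) says that, on $[0,T']$, the measure $v_{pi}\,dt$ is the image of $u_{pi}\,dt$ under $\tau_{a_{pi}}$. Entries after $T'$ play no role, since $\tau_a(\sigma)>\sigma$. Composing along $p$ shows that, on $[0,T']$, it is the image of $h_p\,ds$ under $\theta_{pi}$. Hence $\int_0^t v_{pi}=N_{pi}(t)$ and $\int_0^t u_{pi}=N_{p,i-1}(t)$. So (3) holds on $[0,T']$, and Proposition 2.1 applies.

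Conversely, under strong FIFO the set $\{s:t_1<\theta_{pi}(s)\le t_2\}$ has diameter at most $(t_2-t_1)/\gamma^i$ whenever $t_1<t_2\le T'$. Hence $N_{pi}$ is Lipschitz on $[0,T']$. By (1)–(3), the rates $u_{pi}=N_{p,i-1}'$ and $v_{pi}=N_{pi}'$ solve the system. □

The network is empty once it has cleared. Under the hypotheses of [10], the two formulations therefore give the same volumes and passage times at all instants.

## 3 Continuity of the flow operator

### 3.1 FIFO and bunching

**Definition 3.1** *The loading of $h$ is free of bunching if*

$$\int_0^T h_p(s)\,\mathbf 1\{\theta_{pi}(s,h)=t\}\,ds=0\qquad\text{for all }p,\ i,\ t.\tag{6}$$

**Lemma 3.1** *A loading that satisfies strict FIFO, and in particular one that satisfies strong FIFO, is free of bunching.*

**Proof** The rate $h_p$ vanishes almost everywhere outside the set $\{s:\theta_{pn_p}(s,h)\le T'\}$. On that set, $\theta_{pi}(\cdot,h)$ is a composition of strictly increasing functions, so it takes the value $t$ at most once. □

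### 3.2 Joint continuity

**Theorem 3.1 (joint continuity)** *Assume (A), and that the loading of every $h\in\Lambda$ is free of bunching. Then $x(t,h)$ is continuous on $[0,\infty)\times\Lambda$.*

**Proof** Since $x(0,h)=0$, it suffices to show that continuity on $[0,c]\times\Lambda$ implies continuity on $[0,c+\xi]\times\Lambda$, for every $c\ge0$.

Freeze the volumes at time $c$ by setting $y(t,h)=x(\min\{t,c\},h)$. This function is continuous on $[0,\infty)\times\Lambda$. By (1), its passage times $\tilde\theta_{pi}(s,h)$ are compositions of continuous functions, hence continuous in $(s,h)$. By Lemma 2.1, we may replace $\theta_{pi}$ with $\tilde\theta_{pi}$ in (2) and (6) whenever $t\le c+\xi$.

Let $(t_k,h^k)\to(t,h)$ in $[0,c+\xi]\times\Lambda$. Fix $p\in P_r$ and $i$, and put

$$\chi_k(s)=\mathbf 1\{\tilde\theta_{pi}(s,h^k)\le t_k\},\qquad \chi(s)=\mathbf 1\{\tilde\theta_{pi}(s,h)\le t\},\qquad E=\{s\in[0,T]:\tilde\theta_{pi}(s,h)=t\}.$$

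For $s\notin E$, the number $\tilde\theta_{pi}(s,h^k)-t_k$ tends to the nonzero limit $\tilde\theta_{pi}(s,h)-t$, so $\chi_k(s)\to\chi(s)$. Since $0\le h^k_p\le Q_r$,

$$|N_{pi}(t_k,h^k)-N_{pi}(t,h)|\le\Big|\int_0^T(h^k_p-h_p)\chi\,ds\Big|+\int_E h^k_p\,ds+\int_{[0,T]\setminus E}Q_r\,|\chi_k-\chi|\,ds.$$

By weak convergence, the first term tends to zero and the second tends to $\int_E h_p\,ds$, which is zero by (6). The third tends to zero by dominated convergence. Thus every $N_{pi}$ is continuous on $[0,c+\xi]\times\Lambda$, and so is $x$ by (3). □

## 4 The route choice equilibrium problem

### 4.1 Path traversal times and the equilibrium condition

The traversal time of path $p$ for a departure at time $s\in[0,T]$ is

$$S_p(s,h)=\theta_{pn_p}(s,h)-s.$$

Write $S(h)=(S_p(\cdot,h))_{p\in P}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,T]^P$. The equilibrium problem, numbered (32) in [10], is to find $h^*\in\Lambda$ such that

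$$\langle S(h^*),h^*-g\rangle\le0\qquad\forall g\in\Lambda.\tag{7}$$

A solution of (7) uses only fastest paths. To see this, order the paths, and let $g$ send the whole demand $Q_r(s)$ along the first path of $P_r$ that minimizes $S_p(s,h^*)$. Then (7) reads

$$\sum_{r\in R}\sum_{p\in P_r}\int_0^T\Big(S_p(s,h^*)-\min_{q\in P_r}S_q(s,h^*)\Big)h^*_p(s)\,ds\le0,$$

so each of these nonnegative integrands vanishes almost everywhere.

### 4.2 Existence of an equilibrium

**Theorem 4.1** *Assume (A), and that the loading of every $h\in\Lambda$ is free of bunching. Then (7) has a solution.*

**Proof** By Theorem 3.1 and (1), each $S_p$ is continuous on the compact metrizable space $[0,T]\times\Lambda$. Hence $S(h^k)\to S(h)$ uniformly on $[0,T]$ whenever $h^k\to h$ in $\Lambda$. Since $\Lambda$ is bounded in norm, the function $h\mapsto\langle S(h),h-g\rangle$ is continuous on $\Lambda$ for every $g$.

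Suppose that (7) has no solution. Then the open sets $\{h\in\Lambda:\langle S(h),h-g\rangle>0\}$, $g\in\Lambda$, cover $\Lambda$. Choose a finite subcover, indexed by $g_1,\dots,g_m$. The continuous functions

$$w_j(h)=\max\{0,\langle S(h),h-g_j\rangle\},\qquad j=1,\dots,m,$$

have no common zero. Therefore $h\mapsto\sum_j w_j(h)g_j\big/\sum_j w_j(h)$ maps the convex hull of $g_1,\dots,g_m$ continuously into itself. By Brouwer's theorem it has a fixed point $h$, that is, $\sum_j w_j(h)(h-g_j)=0$. Taking the inner product with $S(h)$ gives $\sum_j w_j(h)^2=0$, a contradiction. □

**Theorem 4.2 (Zhu and Marcotte [10, Theorem 4.2])** *Let the demands $Q_r$ be bounded, and let the delay functions $D_a$ be positive, nondecreasing, differentiable and Lipschitz continuous. Assume that, for every $h\in\Lambda$, all links satisfy strong FIFO with constant $\gamma$ over a period $[0,T']$ in which the network clears. Then the variational inequality (7) has a solution.*

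**Proof** Assumption (A) holds. By Proposition 2.2, the hypothesis and the operator $S$ are the same in both formulations of the model. Lemma 3.1 excludes bunching, and Theorem 4.1 applies. □

## 5 A sufficient condition based on ordinary FIFO

Section 2.1 of [10] suggests that ordinary FIFO may be too weak for the analysis. In the counting formulation (1)–(3) it is enough, provided that the delay functions are strictly increasing.

**Proposition 5.1** *Assume (A), and that every $D_a$ is strictly increasing. Then a loading that satisfies FIFO is free of bunching.*

**Proof** Suppose that (6) fails for some $p$, $i$ and $t$. The vehicles concerned share all their later passage times, so $N_{pn_p}$ jumps upward at some $t^*\in(0,T']$. Summing (3) over the links gives

$$\sum_{a\in A}x_a=\sum_{q\in P}(N_{q0}-N_{qn_q}).$$

The functions $N_{q0}$ are continuous and the functions $N_{qn_q}$ are nondecreasing, so this sum jumps downward at $t^*$. Each $x_a$ has left limits by (3). Hence $x_a(t^*)<x_a(t^*-)$ for some link $a$. Since $D_a$ is continuous and strictly increasing, $\tau_a(t^*)<\tau_a(t^*-)$, which contradicts FIFO. □

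**Corollary 5.1** *Under (A), the variational inequality (7) has a solution in each of the following cases:*

*(i) the loading of every $h\in\Lambda$ satisfies strict FIFO;*

*(ii) every $D_a$ is strictly increasing, and the loading of every $h\in\Lambda$ satisfies FIFO.*

**Proof** Combine Theorem 4.1 with Lemma 3.1 in case (i), and with Proposition 5.1 in case (ii). □

In this corollary the loading is understood in the sense of (1)–(3). Its counts $N_{pi}$ are continuous, but without strong FIFO we do not assert that they are integrals of flow rates.
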